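# Strong mixing of the residual bootstrap for almost every nonlinear autoregression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The residual bootstrap drives an autoregression by discrete innovations, and the resulting process is a standard reason for working without mixing conditions. We show that it is nevertheless strongly mixing for almost every smooth contracting regression function whose derivative stays away from zero. The rate is geometric and uniform in the sample size. The bootstrap mixing coefficients converge to the true ones at all lags $k\ge2$, whereas the coefficient at lag one always equals $1/4$. The process is never absolutely regular, and for piecewise affine regression functions it is not strongly mixing either. The main tool is a high-frequency bound for the two-step transition operator which holds for all innovation laws simultaneously, without arithmetic conditions on their atoms.

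## 1. Introduction

Model-based bootstrap methods for the autoregression
$$X_t=g(X_{t-1})+\varepsilon_t,\qquad \operatorname{Lip}(g)<1, \tag{1.1}$$
draw the innovations from the empirical law of the residuals. The bootstrap chain then has finitely supported transition probabilities, so the usual proofs of mixing do not apply. This is the example with which Leucht [14] motivates her theory of degenerate $U$- and $V$-statistics under $\tau$-dependence. In her Remark 2 she regards a mixing property of this process as out of reach because of the discrete innovations.

We ask whether the process is in fact mixing. The classical counterexamples suggest that it is not, but they are linear. It turns out that discreteness alone destroys absolute regularity but need not destroy strong mixing. An arbitrarily small, typical, smooth perturbation of a linear $g$ makes the bootstrap process geometrically strongly mixing.

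The mechanism is as follows. Since $g$ contracts, smooth functions of $X_t$ forget the past quickly. Lasting dependence must therefore be carried by rapidly oscillating functions. Such a function survives the addition of a discrete innovation only if it is nearly invariant, up to phases, under many translations. To survive two steps, it needs this property both before and after composition with $g$. An affine $g$ permits this. We prove that a typical $g$ does not, whatever the translations are.

Section 2 reviews earlier work and treats general innovation laws. Section 3 contains the result on the bootstrap, with estimated parameters allowed. An application to $V$-statistics follows in Section 4, and the proofs are collected in Section 5.

## 2. Mixing of autoregressions with discrete innovations

### 2.1. Survey of literature

For a stationary Markov chain with marginal law $P_X$, the coefficients of strong mixing and absolute regularity reduce to
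$$\alpha(k)=\sup_{A,B}|P(X_0\in A,X_k\in B)-P_X(A)P_X(B)|,\qquad \beta(k)=\sup_{D}|P((X_0,X_k)\in D)-P_X^{\otimes2}(D)|,$$
with suprema over Borel sets; see Bradley [7]. Andrews [1] showed that linear AR(1) processes with Bernoulli innovations can fail to be strongly mixing.

The bootstrap literature has responded in two ways. Franke, Kreiss, Mammen and Neumann [12] draw the innovations from a density estimate and obtain geometric absolute regularity. Other authors use weaker notions of dependence, such as those of Bickel and Bühlmann [3] and Dedecker and Prieur [9]; see Doukhan and Neumann [11] and Leucht [14]. We know of no mixing result for the unsmoothed bootstrap of (1.1).

With finitely many innovation values, (1.1) is an iterated function system. For such systems, transversality gives absolute continuity of the stationary law for almost all parameters, see Simon, Solomyak and Urbański [17]. Nonlinearity gives spectral gaps for twisted transfer operators on smooth functions, see Baker and Sahlsten [2]. These results do not control $\alpha(k)$, which involves arbitrary Borel sets at both times.

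The closest results on $L_2$ are the restricted spectral gaps of Bourgain and Yehudayoff [5] for Möbius maps and of Boutonnet, Ioana and Salehi Golsefidy [6] for simple Lie groups. They concern specially constructed finite sets of matrices with algebraic entries, so they do not apply to residuals. For rotations, removing such arithmetic conditions is a well-known problem; see the discussion in DeWitt, Dolgopyat and Zhang [10]. In our result a single map is typical, and the translations are arbitrary and may depend on that map.

One idea in our proof comes from graph theory. A random signing of a graph has small norm if the graph has no small dense subgraphs. This is due to Bilu and Linial [4], and Mohanty, O'Donnell and Paredes [15] proved a sharp version by the trace method. Their theorems do not apply here, because translations commute and thereby create many small dense subgraphs.

### 2.2. Main results

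Fix $0<a<b<1$ and $\Theta=[0,1]^d$. We assume

**(A1)** The functions $f_\theta\in C^2(\mathbb R)$, $\theta\in\Theta$, satisfy $a<\inf_{\theta,x}|f_\theta'(x)|\le\sup_{\theta,x}|f_\theta'(x)|<b$. For some $C_0<\infty$,
$$|f_\theta(0)|+\|f_\theta''\|_\infty\le C_0,\qquad |f_\theta(x)-f_{\theta'}(x)|\le C_0(1+|x|)\|\theta-\theta'\|.$$

A single function is the special case of a constant family. We give meaning to "almost every" by adding a random series of wavelet type, in the spirit of the notion of prevalence of Hunt, Sauer and Yorke [13]. Let $\phi:\mathbb R\to[0,1]$ be a $C^\infty$ function which equals one on $[0,1]$ and vanishes outside $(-1/2,3/2)$.

**(A2)** $g_\theta=f_\theta+W$, where
$$W(x)=\eta\sum_{m\ge1}2^{-sm}\sum_{k\in\mathbb Z}Z_{m,k}\,\phi(2^mx-k).$$
Here $s\ge3$ is an integer and the $Z_{m,k}$ are independent and uniform on $[-1,1]$. The constant $\eta>0$ is so small that $a\le|g_\theta'|\le b$ for all values of the coefficients.

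The derivatives of $W$ up to order $s-1$ are uniformly $O(\eta)$. Thus the perturbation may be arbitrarily small in any prescribed finite order of smoothness.

On complex $L_2(\mathbb R)$, put
$$T_\mu u(x)=\int u(x+e)\,\mu(de),\qquad U_gu=u\circ g .$$
If the innovations are i.i.d. with law $\mu$, the transition operator of (1.1) is $U_gT_\mu$. Write $\mathcal Fu(\xi)=\int e^{\mathrm i\xi x}u(x)\,dx$. Let $H_\Xi$ be the orthogonal projection onto the frequencies $|\xi|\ge\Xi$, and put $\Pi_0=\mathrm{Id}-H_2$ and $\Pi_j=H_{2^j}-H_{2^{j+1}}$ for $j\ge1$. Bounded functions are identified with multiplication operators.

For finitely supported $\mu$, the function $\mathcal F\mu$ is almost periodic, so $\|T_\mu H_\Xi\|=1$ for every $\Xi$. We therefore study $T_\mu U_gT_\mu$, beginning with uniform laws on separated points. Let
$$\mathcal E_{N,j}=\{e\in[-j,j]^N:\ e_{i+1}-e_i\ge1/j\text{ for all }i<N\},$$
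and write $T_e$ for $T_\mu$ when $\mu$ is uniform on $e_1,\dots,e_N$. Throughout, $\delta=N^{-1/4}$ and $\ell_j=2^{-\lfloor j/(2s)\rfloor}$.

**Definition 2.1.** A nonempty finite set $E\subset\mathbb R$ is *$r$-resonant* for $(e,e',g)$ if every $x\in E$ satisfies
$$\#\{(i,i'):\operatorname{dist}(x+e_i-e_{i'},E)\le r\}\ge\delta N^2,$$
$$\#\{(i,i'):\operatorname{dist}(g(x)+e'_i-e'_{i'},g(E))\le r\}\ge\delta N^2.$$

Such a set has additive structure both before and after applying $g$. For typical $g$ it cannot be small.

**Lemma 2.1.** *Assume (A1) and (A2). There are $N_0$ and events $\Omega_j$ with $\sum_jP(\Omega_j^c)<\infty$ such that the following holds on $\Omega_j$. For all $N_0\le N\le j$, $e,e'\in\mathcal E_{N,j}$ and $\theta\in\Theta$, no subset of $[-3j,3j]$ with at most $j^6$ points is $4\ell_j$-resonant for $(e,e',g_\theta)$.*

A trace estimate converts this into a bound on one frequency band.

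**Lemma 2.2.** *Assume (A1) and (A2), and let $\gamma=1/19200$. There is a nonrandom $C$ such that, almost surely, for all sufficiently large $j$ and all $N\le j$, $e,e'\in\mathcal E_{N,j}$, $\theta\in\Theta$,*
$$\|T_e\,1_{[-3j,3j)}\,U_{g_\theta}T_{e'}\Pi_j\|\le CN^{-\gamma}.$$

Summing over the bands gives our central estimate. Let $Q(\mu,r)=\sup_x\mu([x,x+r])$ and $\kappa=10^{-5}$.

**Theorem 2.1.** *Assume (A1) and (A2). There is a nonrandom $C$ and, for almost every $W$, a number $J_0$ such that*
$$\|1_{[-J,J]}\,T_\mu U_{g_\theta}T_\mu H_{2^J}\|\le C\,Q(\mu,1/J)^{\kappa}$$
*for all integers $J\ge J_0$, all $\theta\in\Theta$ and all probability measures $\mu$ on $[-J,J]$.*

We call $W$ *good* if this conclusion holds. The exceptional null set does not depend on $\mu$ or $\theta$. This matters in Section 3, where both are computed from data whose law depends on $W$.

**Theorem 2.2.** *Assume (A1) and (A2). There is a nonrandom $q_0>0$ with the following property. Let $W$ be good, let $\theta\in\Theta$, and let $\mu$ be a compactly supported law all of whose atoms have mass less than $q_0$. Then the stationary solution of (1.1) with $g=g_\theta$ and innovation law $\mu$ has a square integrable marginal density, and $\alpha(k)=O(b^{2k/3})$.*

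The next result shows that strong mixing cannot be replaced by absolute regularity, and that exceptional regression functions exist.

**Theorem 2.3.** *Let $g$ be a strictly monotone contraction, and let $\mu$ have finite support with at least two points. The stationary solution of (1.1) has the following properties.*

*(i) $\beta(k)=1$ for all $k$, and $\alpha(1)=1/4$.*

*(ii) If $g$ is piecewise affine with finitely many pieces, then $\alpha(k)=1/4$ for all $k$. Moreover, for each $k$ there are Borel sets $A$ with $P_X(A)=1/2$ for which $P(1_A(X_0)=\dots=1_A(X_k))$ is arbitrarily close to one.*

**Remark 1.** Some bound on the atoms is necessary in Theorem 2.2. If $\mu$ is carried by two points and $b<1/2$, the two images of the support of $P_X$ are disjoint. Then $X_k$ determines $X_0$ for every injective $g$.

**Remark 2.** The proof does not exhibit an explicit good $W$, and it does not cover regression functions with critical points. We have not optimized $\kappa$ and $q_0$, whose values are far too small for numerical use.

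## 3. Mixing of the residual bootstrap

We now fix a good $W$. In this section and the next, "almost surely" refers to the observations. We assume

**(A1\*)**

(i) $X_0,\dots,X_n$ are observed from the stationary solution of (1.1) with $g=g_{\theta_0}$. The innovation law $\mu$ is centered and has a density and a finite variance.

(ii) The estimators $\hat\theta_n\in\Theta$ converge to $\theta_0$ almost surely.

Put $g_n=g_{\hat\theta_n}$, and let $\mu_n$ be the empirical law of the residuals $X_t-g_n(X_{t-1})$, $1\le t\le n$, after recentering. Given the data, $(X_t^*)$ is the stationary solution of
$$X_t^*=g_n(X_{t-1}^*)+\varepsilon_t^*,\qquad \varepsilon_t^*\ \text{i.i.d. with law }\mu_n .$$
The choice $\hat\theta_n=\theta_0$ gives the procedure of [14, Section 4.2]. We write $P^*$, $\mathbb E^*$, $\alpha_n^*$ and $\beta_n^*$ for the conditional quantities.

**Theorem 3.1.** *Assume (A1), (A2) and (A1\*), with $W$ good. There is a nonrandom $C$ such that the following statements hold almost surely.*

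*(i) For all sufficiently large $n$,*
$$\alpha_n^*(k)\le Cb^{2k/3}\qquad\text{for all }k\ge1.$$

*(ii) For all sufficiently large $n$, $X_0^*$ has a density $p_n$. It converges in $L_1$ and in $L_2$ to the density $p$ of $X_0$.*

*(iii) As $n\to\infty$,*
$$\sup_{k\ge2}\ \sup_{A,B\ \mathrm{Borel}}|P^*(X_0^*\in A,X_k^*\in B)-P(X_0\in A,X_k\in B)|\longrightarrow0 .$$
*In particular, $\sup_{k\ge2}|\alpha_n^*(k)-\alpha(k)|\to0$.*

**Remark 3.** By Theorem 2.3, $\alpha_n^*(1)=1/4$ and $\beta_n^*(k)=1$ for large $n$, however weak the true dependence is. The law of $(X_0^*,X_k^*)$ is carried by finitely many curves and is singular to that of $(X_0,X_k)$. From lag two on, the two laws are still uniformly close on all measurable rectangles.

## 4. An application to $V$-statistics

Arguments based on $\tau$-dependence give bounds that deteriorate with the Lipschitz constant of the kernel. Theorem 3.1 gives statements that are uniform over kernels with no regularity at all.

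Fix $d'\in\mathbb N$ and put $n'=\lfloor n/2\rfloor$. For Borel $\Phi:\mathbb R\to[-1,1]^{d'}$, let
$$S_n(\Phi)=\frac1{n'}\Big\|\sum_{t=1}^{n'}\big(\Phi(X_{2t})-\mathbb E\Phi(X_0)\big)\Big\|^2 .$$
This is a degenerate $V$-statistic of every second observation. Statistics of $\chi^2$-type with $d'$ arbitrary cells and bounded weights are examples. Define $S_n^*(\Phi)$ in the same way from $X^*_{2t}$ and $\mathbb E^*$. Let $D_n$ be the supremum over $\Phi$ of the Lévy distance between the law of $S_n(\Phi)$ and the conditional law of $S_n^*(\Phi)$.

**Theorem 4.1.** *Under the assumptions of Theorem 3.1, $D_n\to0$ almost surely. If instead $g_n=g$ is a known, strictly monotone, piecewise affine contraction with finitely many pieces, and $\mu$ is as in (A1\*), then $D_n\to1$ almost surely.*

## 5. Proofs

### 5.1. Proofs of the main theorems

The letter $C$ stands for nonrandom constants that may change from line to line. We often use $\|T_\mu\|\le1$ and $\|U_{g_\theta}\|\le a^{-1/2}$. The operator $\mathcal P=T_\mu^*U_g^*$ maps the density of $X_{t-1}$ to that of $X_t$.

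**Proof of Theorem 2.1.** Let $J\ge2$ be so large that Lemma 2.2 applies to all $j\ge J$. Take $N\le J$ and $e,e'\in\mathcal E_{N,J}$. Choose a 1-Lipschitz function $\chi$ with $1_{[-J,J]}\le\chi\le1_{[-J-1,J+1]}$, and put $A=\chi T_eU_gT_{e'}$ with $g=g_\theta$. For $j\ge J$ we have $\chi T_e=\chi T_e1_{[-3j,3j)}$ and $\mathcal E_{N,J}\subset\mathcal E_{N,j}$. Hence $\|A\Pi_j\|\le CN^{-\gamma}$.

Since $U_g^*u=(u/|g'|)\circ g^{-1}$ and $|g''|\le C$, both $A$ and $A^*$ are bounded by $C$ with respect to the norm $\|u\|_2+\|u'\|_2$. This gives $\|\Pi_iA\Pi_j\|\le C2^{-|i-j|}$. The geometric mean of the two bounds is
$$\|\Pi_iA\Pi_j\|\le CN^{-\gamma/2}2^{-|i-j|/2},\qquad i\ge0,\ j\ge J .$$
By Schur's test,
$$\|1_{[-J,J]}T_eU_gT_{e'}H_{2^J}\|\le CN^{-\gamma/2}. \tag{5.1}$$

Now let $q=Q(\mu,1/J)$, so that $q\ge1/(2J^2)$. We may assume $q\le1/2$. Then $N=\lfloor(2q)^{-1/2}\rfloor$ satisfies $1\le N\le J$ and $q<1/N$. With $F^{-1}$ the quantile function of $\mu$, put
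$$e_i(t)=F^{-1}\big((i-1+t)/N\big),\qquad 0<t<1,\quad 1\le i\le N.$$
Since $\mu([e_i(t),e_{i+1}(t)])\ge1/N>q$, we have $e(t)\in\mathcal E_{N,J}$. Moreover, $T_\mu=\int_0^1T_{e(t)}\,dt$. Averaging (5.1) over $e=e(t)$ and $e'=e(t')$ gives the bound $Cq^{\gamma/4}\le Cq^\kappa$. ∎

**Proof of Theorem 2.2.** For large $J$, the interval $K=[-J,J]$ contains $\operatorname{supp}\mu$, $g(K)$ and $g(K)+\operatorname{supp}\mu$. If $u\in L_2$ vanishes outside $K$, so does $U_g^*u$. Therefore
$$H_{2^J}\mathcal P^2u=(1_KT_\mu U_gT_\mu H_{2^J})^*U_g^*u,$$
and Theorem 2.1 yields
$$\|H_{2^J}\mathcal P^2u\|_2\le C\,Q(\mu,1/J)^\kappa\|u\|_2. \tag{5.2}$$
Choose $q_0$ with $Cq_0^\kappa\le b^2/2$. As $J\to\infty$, $Q(\mu,1/J)$ decreases to $\max_x\mu(\{x\})<q_0$. Hence Lemma 5.1 below applies with $\Xi=2^J$ for large $J$. ∎

**Proof of Theorem 2.3.** We first show that $P_X$ has no atoms. Otherwise, let $S$ be the finite set of its atoms of maximal mass. The identity
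$$P_X(\{y\})=\sum_e\mu(\{e\})P_X(g^{-1}\{y-e\})$$
shows that $S-e\subset g(S)$ for every $e\in\operatorname{supp}\mu$. Equality holds by cardinality, which is impossible for two different values of $e$.

The law of $(X_0,X_k)$ is carried by finitely many graphs, and these are $P_X^{\otimes2}$-null. Thus $\beta(k)=1$.

The remaining claims use the classical fact that amenable actions have almost invariant sets; cf. Schmidt [16]. We derive the form we need from the theorem of Connes, Feldman and Weiss [8]. It states that the orbit relation of a nonsingular action of a countable amenable group on a standard probability space is, off an invariant null set, an increasing union of Borel equivalence relations $\mathcal R_l$ with finite classes.

Let $G$ be a countable group of affine maps of $\mathbb R$. It is solvable, hence amenable. Let $Y_0$ have an atomless law, and suppose that $Y_1,\dots,Y_k\in GY_0$ almost surely. Apply the theorem to a mixture, with positive weights, of all $G$-images of the law of $Y_0$. The minimum $M_l(y)$ of the $\mathcal R_l$-class of $y$ is a finite-to-one Borel function, so $M_l(Y_0)$ has an atomless law. If $c_l$ is a median of this law, then $A_l=\{M_l\le c_l\}$ satisfies
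$$P(Y_0\in A_l)=\tfrac12,\qquad P\big(1_{A_l}(Y_0)=\dots=1_{A_l}(Y_k)\big)\longrightarrow1 .$$
For (i), take $Y_0=g(X_0)$, $Y_1=X_1$ and the group generated by the translations by $\operatorname{supp}\mu$. For (ii), take $Y_t=X_t$ and add the affine pieces of $g$ to the generators. Since always $\alpha(k)\le1/4$, the claims follow. ∎

**Proof of Theorem 3.1.** All limits below hold almost surely. Put $J_n=\lceil\sqrt n\rceil$, $K_n=[-J_n,J_n]$ and $\mathcal P_n=T_{\mu_n}^*U_{g_n}^*$.

*Step 1: the residuals.* The $t$-th residual differs from $\varepsilon_t$ by at most $C_0\|\hat\theta_n-\theta_0\|(1+|X_{t-1}|)$. By the ergodic theorem, $\mu_n\to\mu$ in the Wasserstein distance $d_1$. As $\mu$ has no atoms, the distribution functions converge uniformly, and so $Q(\mu_n,1/J_n)\to0$.

Finite second moments give $\max_{t\le n}(|\varepsilon_t|+|X_{t-1}|)=o(\sqrt n)$. Hence $K_n$ eventually contains $\operatorname{supp}\mu_n$, $g_n(K_n)$ and their sum. Thus (5.2) applies to $\mathcal P_n$ with $J=J_n$.

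*Step 2: frequencies below $2^{J_n}$.* Put
$$G_n(\xi,\theta)=\frac1n\sum_{t=1}^n\big(e^{\mathrm i\xi\varepsilon_t}-\mathcal F\mu(\xi)\big)e^{\mathrm i\xi(g_{\theta_0}-g_\theta)(X_{t-1})}.$$
Recentering changes only the phase of $\mathcal F\mu_n$, so $|\mathcal F\mu_n(\xi)|\le|\mathcal F\mu(\xi)|+|G_n(\xi,\hat\theta_n)|$. The summands are martingale differences bounded by 2. Azuma's inequality gives
$$P(|G_n(\xi,\theta)|>n^{-1/8})\le4\exp(-n^{3/4}/16).$$
On $[-2^{J_n},2^{J_n}]\times\Theta$, the Lipschitz constant of $G_n$ is $O(2^{J_n})$ by the ergodic theorem. A net of mesh $4^{-J_n}$ has $\exp(O(\sqrt n))$ points. By the Borel–Cantelli lemma, the supremum of $|G_n|$ over this set tends to zero.

Let $\rho(\Xi)=a^{-1}\sup_{|\xi|\ge\Xi}|\mathcal F\mu(\xi)|$, which tends to zero as $\Xi\to\infty$. Together with Step 1, we obtain
$$\|H_\Xi\mathcal P_n^2u\|_2\le(\rho(\Xi)+o(1))\|u\|_2 \tag{5.3}$$
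uniformly in $\Xi$ and in $u$ vanishing outside $K_n$. For the true chain, $\|H_\Xi\mathcal P^2\|\le\rho(\Xi)$ holds directly.

Fix $\Xi_0$ with $\rho(\Xi_0)<b^2/4$. We have $\mathbb E^*|X_0^*|\le(|g_n(0)|+\int|e|\,\mu_n(de))/(1-b)\le C$ eventually. Lemma 5.1 now gives (i), the same bound for $\alpha(k)$, and densities with $\|p_n\|_2,\|p\|_2\le2\sqrt{\Xi_0}$.

*Step 3: convergence.* Fix the data. Let $(Y_k)$ be a stationary copy of the true chain. Let $(\tilde Y_k)$ be the bootstrap chain started at $Y_0$, with the innovations coupled optimally at each step. By induction on $k$,
$$\mathbb E|\tilde Y_k-Y_k|\le\Delta_n:=\frac{d_1(\mu_n,\mu)+\int|g_n-g|\,dP_X}{1-b},\qquad\text{and }\Delta_n\to0.$$
Letting $k\to\infty$ gives $|\mathcal Fp_n(\xi)-\mathcal Fp(\xi)|\le|\xi|\Delta_n$. Since $p_n=\mathcal P_n^2p_n$ and $p=\mathcal P^2p$, (5.3) yields $\limsup_n\|p_n-p\|_2\le C\rho(\Xi)$ for every $\Xi$. This proves convergence in $L_2$. Convergence in $L_1$ follows from Scheffé's lemma.

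For $k\ge2$ and a Borel set $A$, put $v_n=\mathcal P_n^k(1_Ap_n)$ and $v=\mathcal P^k(1_Ap)$. The same coupling gives
$$|\mathcal Fv_n(\xi)-\mathcal Fv(\xi)|\le\|p_n-p\|_1+|\xi|\Delta_n .$$
As $0\le\mathcal P_n^{k-2}(1_Ap_n)\le p_n$, (5.3) gives $\|H_\Xi v_n\|_2\le C\rho(\Xi)+o(1)$, and likewise for $v$. Hence $\|v_n-v\|_2\to0$ uniformly in $k$ and $A$. Finally, $0\le v_n\le p_n$ and $0\le v\le p$ imply
$$\|v_n-v\|_1\le\sqrt{2R}\,\|v_n-v\|_2+C/R\qquad\text{for every }R>0.$$
This proves (iii). ∎

**Proof of Theorem 4.1.** Fix a data sequence for which Theorem 3.1 holds, and take arbitrary functions $\Phi_n$. Put
$$\Sigma_n=\sum_{k\in\mathbb Z}\operatorname{cov}(\Phi_n(X_0),\Phi_n(X_{2k})),$$
and let $\Sigma_n^*$ be its bootstrap counterpart. For $k\ne0$, the entries of the summands are bounded by $4\alpha(2|k|)$ and $4\alpha_n^*(2|k|)$, respectively. Thus the matrices are bounded, and Theorem 3.1 gives $\Sigma_n^*-\Sigma_n\to0$. It suffices to consider subsequences along which $\Sigma_n\to\Sigma$.

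Along these, both sums, normalized by $\sqrt{n'}$, converge to $N(0,\Sigma)$ by Bernstein's blocking argument. Indeed, use blocks of length $\lfloor n^{1/4}\rfloor$ and gaps of length $\lfloor n^{1/8}\rfloor$. The gaps contribute variance $O(n^{-1/8})$. Making the blocks independent changes the characteristic function by $O(nb^{n^{1/8}})$. Each normalized block is $O(n^{-1/4})$, so Lindeberg's theorem applies. Hence $D_n\to0$.

In the piecewise affine case, Lemma 5.1 with $K=\mathbb R$ still applies to the true chain, so $\sup_\Phi\mathbb ES_n(\Phi)\le C$. By Theorem 2.3(ii), some $\Phi=(1_A,0,\dots,0)$ has $P^*(S_n^*(\Phi)=n'/4)\ge1-1/n$. Hence $D_n\to1$. ∎

### 5.2. Proofs of auxiliary results

The first lemma is an argument of Doeblin–Fortet type. Its low-frequency input is the $L_1$-coupling behind $\tau$-dependence.

**Lemma 5.1.** *Let $a|x-y|\le|g(x)-g(y)|\le b|x-y|$ for all $x,y$, and let $\mu$ have a finite mean. Let $K$ be a nondegenerate closed interval, possibly $\mathbb R$, with $g(K)+\operatorname{supp}\mu\subset K$. Suppose that, for some $\Xi$,*
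$$\|H_\Xi\mathcal P^2u\|_2\le\tfrac12b^2\|u\|_2\quad\text{for all }u\in L_2\text{ vanishing outside }K.$$
*Then $P_X$ has a density $p$ with $\|p\|_2\le2\sqrt\Xi$, and $\alpha(k)\le Cb^{2k/3}$. The constant depends only on $b$, $\Xi$ and a bound for $\mathbb E|X_0|$.*

**Proof.** By Plancherel's theorem, integrable $u$ as in the hypothesis satisfy
$$\|\mathcal P^2u\|_2\le\tfrac12b^2\|u\|_2+\sqrt\Xi\sup_{|\xi|\le\Xi}|\mathcal F\mathcal P^2u(\xi)|. \tag{5.4}$$
For a bounded probability density $u$ on $K$, iteration gives $\limsup_k\|\mathcal P^{2k}u\|_2\le2\sqrt\Xi$. The corresponding laws converge weakly to $P_X$, which proves the first claim.

For a Borel set $A$, put $u_k=\mathcal P^k((1_A-P_X(A))p)$. Then $|u_k|\le p$, and $\int hu_k=\operatorname{cov}(1_A(X_0),h(X_k))$ for bounded $h$. Restart the chain from an independent copy of $X_0$, using the same innovations. This shows that
$$|\mathcal Fu_k(\xi)|\le2|\xi|b^k\,\mathbb E|X_0|.$$
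By (5.4), the numbers $y_k=b^{-2k}\|u_{2k}\|_2$ satisfy $y_{k+1}\le y_k/2+C$, so they are bounded uniformly in $A$. Consequently,
$$\|u_{2k+1}\|_1\le\|u_{2k}\|_1\le C\sqrt R\,b^{2k}+\mathbb E|X_0|/R .$$
The choice $R=b^{-4k/3}$ completes the proof. ∎

**Proof of Lemma 2.1.** Put $\lambda=(2s)^{-21}$ and $r_m=4\cdot2^{-m}$. Choose $N_0\ge\max(16,d^2)$ with $33sN_0^{-1/4}\le\lambda/2$. Throughout, $j$ is large; for the other $j$ we take $\Omega_j=\emptyset$. We construct $\Omega_j$ so that the following holds on it for all $N,e,e',\theta$ in the lemma and all integers $m\in[\sqrt j,j]$.

> (∗) If $E\subset[-3j,3j]$ is $r_{2sm}$-resonant and $|E|\le j^6$, then every $E'\subset E$ whose points are at least $3\cdot2^{-m}$ apart has $|E'|\le\lambda|E|$.

*Step 1: (∗) implies the lemma.* Take $E'$ maximal in (∗). Every point of $E$ is within $3\cdot2^{-m}$ of $E'$. Since $g_\theta$ is 1-Lipschitz and $r_{2sm}\le2^{-m}$, the set $E'$ is $r_m$-resonant.

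Let $m_i=(2s)^i\lceil\sqrt j\rceil$, and let $h$ be maximal with $m_h\le\lfloor j/(2s)\rfloor$. Then $(2s)^h\ge j^{1/3}$. A $4\ell_j$-resonant set is also $r_{m_h}$-resonant. If it had at most $j^6$ points, then $h$ applications of (∗) would give a nonempty set with at most $\lambda^hj^6\le1/j$ points, a contradiction.

*Step 2: resonant sets have few real parameters.* Let $E$ be as in (∗), with $v=|E|$ and $r=r_{2sm}$. Fix $x\in E$. To each pair $(i,i')$ counted in the first condition of Definition 2.1, assign a *target* in $E$ within $r$ of $x+e_i-e_{i'}$. Since $2r<1/j$, a given target is assigned to at most $N$ pairs. In particular, $v\ge\delta N=N^{3/4}$.

Draw $M=\lfloor\sqrt N\rfloor$ pairs independently and uniformly, and join every $x$ to its targets for these pairs. Given the earlier draws, each draw gives $x$ a new target with probability at least $\delta-M/N\ge\delta/2$. So the number $h_x$ of its targets stochastically dominates a binomial variable with parameters $M$ and $\delta/2$. The component of $x$ has at least $(1+h_x)/2$ points. The expected number of components is therefore at most
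$$\sum_{x\in E}\mathbb E\frac2{1+h_x}\le\frac{4v}{(M+1)\delta}\le4\delta v.$$
Fix a draw with at most this many components, and take a rooted spanning forest. Along each edge, the increment is within $r$ of one of the $M$ drawn differences or its negative. The same construction applies to $g_\theta(E)$ and $e'$. Note that $M\le\delta v$ and $d\le\delta v$.

*Step 3: coding a violation of (∗).* Write $E=\{x_1,\dots,x_v\}$ and $E'=\{x_i:i\in\mathcal I\}$, where $|\mathcal I|>\lambda v$. The *code* consists of:

- the set $\mathcal I$ and the two rooted forests on $\{1,\dots,v\}$, each edge carrying a sign and a label in $\{1,\dots,M\}$;
- the values at the roots, the $2M$ differences and the coordinates of $\theta$, all rounded down to $r\mathbb Z$.

The first item has at most $j^{Cv}$ possibilities. The second consists of at most $11\delta v$ numbers, each with at most $Cj/r\le2^{3sm}$ possible values. So the codes with given $v$ belong to a nonrandom list of size at most $(j^C2^{\lambda m/2})^v$.

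Summing along the forests, a code determines $\bar\theta\in\Theta$ and numbers $\bar x_i,\bar y_i$ within $2vr$ of $x_i$ and $g_\theta(x_i)$, respectively. The points $\bar x_i$, $i\in\mathcal I$, are at least $2\cdot2^{-m}$ apart; we delete codes without this property from the list. By (A1),
$$|f_{\bar\theta}(\bar x_i)+W(\bar x_i)-\bar y_i|\le4vr+Cjr\le j^7r,\qquad i\in\mathcal I. \tag{5.5}$$

*Step 4: the probability of (5.5).* Fix a code. The integers $k_i=\lfloor2^m\bar x_i\rfloor$, $i\in\mathcal I$, differ pairwise by at least 2. Condition on all coefficients except $Z_{m,k_i}$, $i\in\mathcal I$. By the choice of $\phi$, the value $W(\bar x_i)$ is then a constant plus $\eta2^{-sm}Z_{m,k_i}$. Hence (5.5) has probability at most
$$(j^7r2^{sm}/\eta)^{|\mathcal I|}\le2^{-m|\mathcal I|}\le2^{-\lambda mv}.$$
Let $\Omega_j$ be the event that (5.5) fails for every code and all $N$ and $m$. Then (∗) holds on $\Omega_j$, and
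$$P(\Omega_j^c)\le j^2\sum_{v\ge1}\big(j^C2^{-\lambda\sqrt j/2}\big)^v,$$
which is summable over large $j$. ∎

The proof of Lemma 2.2 needs a bound for walks that repeat all their vertices. For a matrix $w$, write $w(x,E)=\sum_{y\in E}w(x,y)$.

**Lemma 5.2.** *Let $N,L\in\mathbb N$ and $\delta=N^{-1/4}$. Let $w_1,w_2$ be symmetric positive semidefinite matrices on a finite set $V$, with nonnegative entries, row sums at most 1 and diagonal entries at most $\delta$. Suppose that each row of $w_1+w_2$ has at most $N^3$ nonzero entries, and that*
$$\text{every }F\subset V\text{ with }1\le|F|\le N^3L\text{ contains an }x\text{ with }\min_{i}w_i(x,F)\le\delta. \tag{5.6}$$
*Then, for each $x_0\in V$,*
$$\sum\ \prod_{t=0}^{L-1}w_1(x_{2t},x_{2t+1})\,w_2(x_{2t+1},x_{2t+2})\le11^LN^{-L/9600}.$$
*The sum is over all walks with $x_{2L}=x_0$ in which no vertex occurs exactly once among $x_0,\dots,x_{2L-1}$.*

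**Proof.** *Step 1: a norm bound on small sets.* Let $|F|\le N^3L$. Remove its points one at a time by (5.6). Put a point in $F_i$ if $w_i$ was used to remove it, so that $F$ is the disjoint union of $F_1$ and $F_2$.

In the order of removal, the upper triangular part of $1_{F_i}w_i1_{F_i}$, including the diagonal, has row sums at most $\delta$ and column sums at most 1. Schur's test gives $\|1_{F_i}w_i1_{F_i}\|\le2\sqrt\delta$. Since $w_i^2\le w_i$ as quadratic forms, $\|w_i1_{F_i}\|^2\le2\sqrt\delta$. Therefore
$$\|w_11_Fw_2\|\le\|w_11_{F_1}\|+\|1_{F_2}w_2\|\le\zeta:=3N^{-1/16}.$$
Taking for $F$ the set of $w_1$-neighbours of $E$, we get
$$\|1_Ew_1w_21_E\|=\|1_Ew_2w_11_E\|\le\zeta\qquad\text{whenever }|E|\le L. \tag{5.7}$$
The range $E$ of a walk in the sum has $v\le L$ points.

*Step 2: walks with $v\le L/200$.* By (5.7), the closed walks from $x_0$ inside a given $E$ have total weight at most $\zeta^L$. A range of positive weight is connected in the graph of $w_1+w_2$. Traversing a spanning tree shows that at most $N^{6v}$ connected sets of size $v$ contain $x_0$. These walks therefore contribute at most
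$$LN^{3L/100}\zeta^L\le6^LN^{-L/32}.$$

*Step 3: walks with $v>L/200$.* Regard the weights as probabilities for a killed Markov chain that uses $w_1$ and $w_2$ alternately. Let $w^{(t)}$ be $w_1w_2$ for even $t$ and $w_2w_1$ for odd $t$, and put $E_t=\{x_0,\dots,x_t\}$. Call $t\in\{0,\dots,2L-2\}$ *exceptional* if
$$w^{(t)}(x_t,E_t)\le4\zeta\quad\text{and}\quad x_{t+2}\in E_{t+1}.$$
This event is determined at time $t+2$. Given the path up to time $t$, its probability is at most $4\zeta+\delta\le5\zeta$, where $\delta$ accounts for $x_{t+2}=x_{t+1}$. Thus $h$ prescribed times of equal parity are all exceptional with probability at most $(5\zeta)^h$.

Now take a walk in the sum. Applying (5.7) to the indicator vector of $E$ shows that at most $v/16$ points $x\in E$ have $(w_1w_2)(x,E)>4\zeta$. The same holds for $w_2w_1$. The other points, at least $7v/8$ of them, are each visited at least twice. So the first condition holds at no fewer than $7v/4-1$ times $t\le2L-2$. The second condition fails at most $v-1$ times, because each failure adds a vertex.

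There are thus at least $3v/4$ exceptional times, and more than $L/600$ of them have the same parity. If $5\zeta\le1$, a union bound shows that these walks contribute at most
$$2\cdot2^L(5\zeta)^{L/600}\le5^LN^{-L/9600}.$$
If $5\zeta>1$, this bound is trivial. Adding the two contributions proves the lemma. ∎

**Proof of Lemma 2.2.** Put $C_1=1+3/a$. By enlarging $C$, we may assume $N\ge\max(N_0,2C_1)$. Throughout, $j$ is large.

*Step 1: independent pieces.* Let $\psi=1_{[0,1/2)}-1_{[1/2,1)}$, and let $R_j$ be convolution with $2^j\psi(2^j\cdot)$. The function $|\mathcal F\psi(\xi)|=4\sin^2(\xi/4)/|\xi|$ is at most $\min(1,|\xi|)$, and it is at least $1/10$ for $1\le|\xi|\le2$. Thus $\Pi_j$ equals $R_j$ times a Fourier multiplier of norm at most 10. It suffices to bound
$$A(e,e',\theta)=T_e1_{[-3j,3j)}U_{g_\theta}R_jT_{e'}.$$

Fix nonrandom $e,e',\theta$ and write $g=g_\theta$. Put $m=\lfloor j/(2s)\rfloor$, $\ell=\ell_j=2^{-m}$ and $c=\eta2^{-sm}$, so that $c\ge\eta2^{-j/2}$. Partition $[-3j,3j)$ into the cells $I_x=[x,x+\ell)$ with $x=k\ell$. We treat even and odd $k$ separately. Let $V$ be the set of left endpoints of one parity, so $|V|\le2^j$. Define
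$$B_x=1_{I_x}U_gR_j,\qquad A_x=T_eB_xT_{e'},\qquad x\in V .$$

Let $\mathcal G$ be generated by all coefficients except $Z_{m,x/\ell}$, $x\in V$. Let $\tilde g$ be obtained from $g$ by setting the latter to zero. On $I_x$ we have $g=\tilde g+cZ_{m,x/\ell}$. Hence the $A_x$ are independent given $\mathcal G$, and
$$\mathbb E(B_x\mid\mathcal G)=1_{I_x}U_{\tilde g}T_\omega R_j,$$
where $\omega$ is uniform on $[-c,c]$. Since $|\mathcal F\omega(\xi)|\le1/(c|\xi|)$, we have $\|T_\omega R_j\|\le2^{-j}/c$. The cells are disjoint, so
$$\Big\|\sum_{x\in V}\mathbb E(A_x\mid\mathcal G)\Big\|\le C2^{-j/2}. \tag{5.8}$$
Furthermore, $\|B_x\|\le a^{-1/2}$, and the squared Hilbert–Schmidt norm of $B_x$ is $\ell2^j\le2^j$. As $b\ell+c+2^{-j}\le\ell$, we also have $B_x=1_{I_x}B_x1_{I_x'}$ with $I_x'=[\tilde g(x)-\ell,\tilde g(x)+\ell]$.

*Step 2: weights.* Let $\Lambda(t)=(1-|t|/(3\ell))_+$. For $x,y\in V$, put
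$$w_1(x,y)=\frac1{C_1N^2}\sum_{i,i'}\Lambda(x-y+e_i-e_{i'}),\qquad w_2(x,y)=\frac1{C_1N^2}\sum_{i,i'}\Lambda(\tilde g(x)-\tilde g(y)+e'_i-e'_{i'}).$$
These matrices are $\mathcal G$-measurable and symmetric. They are positive semidefinite because $\Lambda$ is a positive definite function. An interval of length $6\ell$ contains at most $C_1$ points of $V$, and at most $C_1$ points of $\tilde g(V)$. So each row of $w_i$ has sum at most 1 and at most $C_1N^2\le N^3/2$ nonzero entries. The diagonal entries are at most $1/N$, since $3\ell<1/j$.

Expanding $T_e^*T_e$ and $T_{e'}T_{e'}^*$ into translations, and using $\Lambda\ge1/3$ on $[-2\ell,2\ell]$, gives
$$\|1_{I_x}T_e^*T_e1_{I_y}\|\le3C_1w_1(x,y),\qquad\|1_{I_x'}T_{e'}T_{e'}^*1_{I_y'}\|\le3C_1w_2(x,y). \tag{5.9}$$

Put $L=j^3$, and let $\Gamma\in\mathcal G$ be the event that (5.6) holds. We claim that $\Omega_j\subset\Gamma$. A pair $(i,i')$ contributes at most $N^{-2}$ to $w_1(x,F)$, and it contributes only if $\operatorname{dist}(x+e_i-e_{i'},F)<3\ell$. The analogous statement holds for $w_2$. Since $\|g-\tilde g\|_\infty\le c\le\ell/2$, a set $F$ violating (5.6) is $4\ell$-resonant for $(e,e',g)$. It has at most $N^3L\le j^6$ points, so the claim follows from Lemma 2.1.

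*Step 3: the trace.* Put $Y=\sum_x(A_x-\mathbb E(A_x\mid\mathcal G))$ and $S=\sum_x\sigma_xA_x$, where the $\sigma_x$ are independent symmetric signs, independent of $W$. Symmetrization gives
$$\mathbb E(\|Y\|^{2L}\mid\mathcal G)\le4^L\,\mathbb E(\operatorname{tr}(S^*S)^L\mid\mathcal G).$$
Averaging over the signs leaves only those terms $\operatorname{tr}(A_{x_0}^*A_{x_1}\cdots A_{x_{2L-2}}^*A_{x_{2L-1}})$ in which every index occurs an even number of times. By cyclicity of the trace, the factors $B_x$ and $B_x^*$ in such a term alternate with the operators in (5.9). Estimate two of the former in Hilbert–Schmidt norm and all other factors in operator norm. With $x_{2L}=x_0$, the modulus of the term is at most
$$2^ja^{-L}(3C_1)^{2L}\prod_{t=0}^{L-1}w_1(x_{2t},x_{2t+1})\,w_2(x_{2t+1},x_{2t+2}).$$
We apply Lemma 5.2 and sum over the at most $2^j$ values of $x_0$. On $\Gamma$, this gives
$$\mathbb E(\|Y\|^{2L}\mid\mathcal G)\le(C_2N^{-\gamma})^{2L}$$
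for a constant $C_2$. By Markov's inequality, $P(\Gamma\cap\{\|Y\|>2C_2N^{-\gamma}\})\le4^{-L}$. Using (5.8), $\Omega_j\subset\Gamma$ and both parities, we obtain
$$P\big(\Omega_j\cap\{\|A(e,e',\theta)\|>CN^{-\gamma}\}\big)\le2\cdot4^{-j^3}. \tag{5.10}$$

*Step 4: uniformity.* The operator $A(e,e',\theta)$ is the average over $(i,i')$ of the integral operators with kernels
$$1_{[-3j,3j)}(x+e_i)\,2^j\psi\big(2^j(g_\theta(x+e_i)+e'_{i'}-y)\big).$$
Change each coordinate of $(e,e',\theta)$ by at most $2^{-3j}$. Such a kernel then changes by at most $2^{j+1}$, and only on a set of area at most $Cj^22^{-3j}$. So $A(e,e',\theta)$ changes by at most $Cj2^{-j/2}\le N^{-\gamma}$ in Hilbert–Schmidt norm.

The set $\mathcal E_{N,j}^2\times\Theta$ contains a net of this mesh with at most $2^{Cj^2}$ points. The sum of (5.10) over the net, over $N\le j$ and over $j$ is finite, as is $\sum_jP(\Omega_j^c)$. The Borel–Cantelli lemma completes the proof. ∎

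## References

[1] Andrews, D.W.K. (1984). Non-strong mixing autoregressive processes. *J. Appl. Probab.* **21** 930–934.

[2] Baker, S. and Sahlsten, T. (2023). Spectral gaps and Fourier dimension for self-conformal sets with overlaps. arXiv:2306.01389.

[3] Bickel, P.J. and Bühlmann, P. (1999). A new mixing notion and functional central limit theorems for a sieve bootstrap in time series. *Bernoulli* **5** 413–446.

[4] Bilu, Y. and Linial, N. (2006). Lifts, discrepancy and nearly optimal spectral gap. *Combinatorica* **26** 495–519.

[5] Bourgain, J. and Yehudayoff, A. (2013). Expansion in $\mathrm{SL}_2(\mathbb R)$ and monotone expanders. *Geom. Funct. Anal.* **23** 1–41.

[6] Boutonnet, R., Ioana, A. and Salehi Golsefidy, A. (2017). Local spectral gap in simple Lie groups and applications. *Invent. Math.* **208** 715–802.

[7] Bradley, R.C. (2005). Basic properties of strong mixing conditions. A survey and some open questions. *Probab. Surv.* **2** 107–144.

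[8] Connes, A., Feldman, J. and Weiss, B. (1981). An amenable equivalence relation is generated by a single transformation. *Ergodic Theory Dynam. Systems* **1** 431–450.

[9] Dedecker, J. and Prieur, C. (2005). New dependence coefficients. Examples and applications to statistics. *Probab. Theory Related Fields* **132** 203–236.

[10] DeWitt, J., Dolgopyat, D. and Zhang, Z. (2026). Ergodicity of (co)expanding on average random dynamical systems. arXiv:2605.21199.

[11] Doukhan, P. and Neumann, M.H. (2008). The notion of $\psi$-weak dependence and its applications to bootstrapping time series. *Probab. Surv.* **5** 146–168.

[12] Franke, J., Kreiss, J.-P., Mammen, E. and Neumann, M.H. (2002). Properties of the nonparametric autoregressive bootstrap. *J. Time Ser. Anal.* **23** 555–585.

[13] Hunt, B.R., Sauer, T. and Yorke, J.A. (1992). Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. *Bull. Amer. Math. Soc.* **27** 217–238.

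[14] Leucht, A. (2012). Degenerate $U$- and $V$-statistics under weak dependence: Asymptotic theory and bootstrap consistency. *Bernoulli* **18** 552–585.

[15] Mohanty, S., O'Donnell, R. and Paredes, P. (2020). Explicit near-Ramanujan graphs of every degree. In *Proc. 52nd ACM Symposium on Theory of Computing* 510–523.

[16] Schmidt, K. (1981). Amenability, Kazhdan's property T, strong ergodicity and invariant means for ergodic group-actions. *Ergodic Theory Dynam. Systems* **1** 223–236.

[17] Simon, K., Solomyak, B. and Urbański, M. (2001). Invariant measures for parabolic IFS with overlaps and random continued fractions. *Trans. Amer. Math. Soc.* **353** 5145–5164.
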